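\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Short and Length-Free: A Simpler Proof of the\\ Sample Complexity of Kernelized Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernelized attention lowers the cost of a Transformer by estimating the exponential kernel with random features. Luo et al.\ (2021) proved that $\Theta(n\exp(4R^2)/(\varepsilon^2\delta))$ positive random features approximate the attention distribution over $n$ keys to $\ell_1$ error $\varepsilon$ with probability $1-\delta$, when the query and keys have norm at most $R$. Their proof makes all $n$ kernel estimates accurate at once and then bounds a ratio. In this paper, we give a proof that needs neither step. By the triangle inequality, the error is at most twice an average of relative kernel errors, so one second-moment calculation finishes the argument. The proof takes three displayed formulas, including that calculation. It also gives more: $4\exp(4R^2)/(\varepsilon^2\delta)$ features suffice for any number of keys, with or without relative positional encoding.
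\end{abstract}

\section{Introduction}

Softmax attention \cite{vaswani} compares every query with every key, which is expensive on long sequences. Random-feature attention \cite{performer,rfa} avoids this cost by replacing the exponential kernel with an inner product of random feature vectors. Each kernel value is then estimated without bias. The attention weights, however, are ratios of such estimates, so a guarantee for them has to account for a random denominator.

Much of the existing theory concerns the kernel before normalization. Choromanski et al.\ \cite{performer} introduced positive random features (PRF) and computed their mean and variance. They also proved a uniform bound for trigonometric random features (TRF), which depends on the embedding dimension but not on the sequence length. Otsuka et al.\ \cite{otsuka} recently proved exponential lower bounds on the kernel error of unbiased random features. For the normalized PRF distribution, the guarantee is the main theorem of Luo et al.\ \cite[Theorem 3]{luo}, and theirs is the only proof of it that we know. It imports the variance formula of \cite{performer}, applies Chebyshev's inequality to each key, and takes a union bound. On the resulting event, it bounds the numerator and the denominator of each weight from both sides.

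Another line of work treats the normalization directly. Zheng et al.\ \cite{lara} recognized PRF attention as self-normalized importance sampling, and \cite{eva} split it into one control-variate term per key. For self-normalized importance sampling in general, Agapiou et al.\ \cite[Theorem 2.1]{agapiou} bound the mean squared error on any bounded test function fixed in advance. That statement does not directly give an $\ell_1$ bound, because the signs that attain the $\ell_1$ norm depend on the sampled features.

We show that the theorem of \cite{luo} follows from averaging the kernel errors with the exact attention weights. The union bound, the good event and the estimate of the denominator all disappear, and so does the factor $n$. The ingredients are not new. The moment calculation is that of \cite[Lemmas 1 and 2]{performer}. The deterministic step is a case of the Massera--Sch\"affer inequality for normalized vectors \cite{massera} (see also \cite{maligranda}). The splitting behind it is standard in importance sampling and appears for attention in \cite[Section 3.1]{eva}. Our contribution is the observation that these two facts already prove the theorem, in a stronger form. We derive both in full.

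\section{Preliminary}

\subsection{Attention and its Random-Feature Estimate}

Fix a query $q\in\R^d$ and keys $k_1,\dots,k_n\in\R^d$. They are row vectors that absorb the usual scaling of the logits, and $\|\cdot\|$ is the Euclidean norm. For independent $w_1,\dots,w_m\sim N(0,I_d)$, the PRF map is
\begin{equation}\label{eq:prf}
\phi(x)=\frac{\exp(-\|x\|^2/2)}{\sqrt m}\left[\exp(w_1x^\top),\dots,\exp(w_mx^\top)\right].
\end{equation}
The exact and estimated attention distributions are the probability vectors $A,\hat A\in\R^n$ given by
\begin{equation}\label{eq:att}
A_j=\frac{\exp(qk_j^\top)}{\sum_{l}\exp(qk_l^\top)},\qquad
\hat A_j=\frac{\phi(q)\phi(k_j)^\top}{\sum_{l}\phi(q)\phi(k_l)^\top}.
\end{equation}
The only Gaussian fact used in the main proof is the moment generating function $\E\exp(w_iz^\top)=\exp(\|z\|^2/2)$.

\subsection{Positional Biases}

For a fixed query, relative positional encoding (RPE) as used in \cite{luo} adds a deterministic bias $b_j\in\R$ to the logit of key $j$. In both fractions of Equation~\ref{eq:att}, every term belonging to key $j$ is then multiplied by $\exp(b_j)$. We keep the notation $A,\hat A$ in this case. The theorem of \cite{luo} concerns $b_1=\dots=b_n=0$.

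\section{Bounding the Attention Error by Averaging}

This section states the theorem, compares the two proofs, and adds two complements on which the theorem does not depend. The proofs are in Appendix~\ref{app:proofs}.

\subsection{One Weighted Average Controls the Whole Distribution}

\begin{theorem}[Length-Free Sample Complexity]\label{thm:main}
Suppose that $\|q\|\le R$ and $\|k_j\|\le R$ for all $j$. Then, with or without positional biases,
\[
\E\|A-\hat A\|_1^2\le\frac{4\exp(4R^2)}{m}.
\]
In particular, for any $\varepsilon,\delta>0$ and any $m\ge\frac{4\exp(4R^2)}{\varepsilon^2\delta}$, we have $\Pr\big(\|A-\hat A\|_1\ge\varepsilon\big)\le\delta$.
\end{theorem}

Theorem 3 of \cite{luo} draws the same probability bound from the same norm assumption, with $m=\Theta\big(\frac{n\exp(4R^2)}{\varepsilon^2\delta}\big)$. Its proof reaches error $4\varepsilon$, so the implicit constant there is $16$. Theorem~\ref{thm:main} therefore contains that result for all values of the parameters and lowers the required number of features by a factor of $4n$.

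To see where the simplification comes from, let $Y_j$ be the ratio of the estimated kernel value of key $j$ to the true one. The proof in \cite{luo} rests on the implication
\[
\max_j|Y_j-1|<\varepsilon<1\quad\Longrightarrow\quad\|A-\hat A\|_1<\frac{2\varepsilon}{1-\varepsilon}.
\]
Controlling the maximum takes $n$ tail bounds and a union bound, and the factor $1-\varepsilon$ comes from dividing by the random denominator. We use instead
\[
\|A-\hat A\|_1\le2\sum_jA_j|Y_j-1|.
\]
This follows from the triangle inequality and holds for every draw of the features, so we can square it and take expectations. The weights $A_j$ are deterministic and sum to one, which is why $n$ never enters. Positional biases change only these weights, so they need no separate argument.

\subsection{The Short Argument Loses Only a Constant}

Errors shared by the numerator and the denominator can cancel, and the triangle inequality ignores this. An example with two keys shows that, in the worst case, such cancellation could improve the mean-square bound only by an absolute constant.

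\begin{proposition}[Tightness in Mean Square]\label{prop:tight}
For any $R\ge1$ and $d\ge2$, there are a query and two keys, all of norm $R$, such that without biases
\[
\liminf_{m\to\infty}\;m\,\E\|A-\hat A\|_1^2\ge\exp(4R^2-3).
\]
\end{proposition}

The proposition concerns fixed $R$ and large $m$. We do not claim that the tail bound of Theorem~\ref{thm:main} is optimal in $\delta$, or in $R$ when $\varepsilon$ is held fixed.

\subsection{The Same Average Handles Trigonometric Features}

Luo et al.\ remark, without proof, that their theorem has an analogue for the TRF map \cite{rfa},
\[
\phi_{TRF}(x)=\frac{\exp(\|x\|^2/2)}{\sqrt m}\left[\sin(w_ix^\top),\ \cos(w_ix^\top)\right]_{i=1}^m.
\]
Here the kernel estimates may be negative. The weighted average above also keeps the denominator away from zero, and only the constant changes.

\begin{proposition}[Sample Complexity for TRF]\label{prop:trf}
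Under the assumption of Theorem~\ref{thm:main}, form $\hat A$ with $\phi_{TRF}$ in place of $\phi$. If $0<\varepsilon\le1$, $\delta>0$ and $m\ge\frac{9\exp(4R^2)}{\varepsilon^2\delta}$, then with probability at least $1-\delta$ the denominator of $\hat A$ is positive and $\|A-\hat A\|_1<\varepsilon$.
\end{proposition}

\section{Conclusion}

We have reduced the sample complexity theorem of \cite{luo} to a Gaussian moment, the triangle inequality, convexity and one use of Markov's inequality. The resulting guarantee for a fixed query depends on the norms of the query and keys, but not on the sequence length, the embedding dimension or the positional biases. This supports the design proposed in \cite{luo}: once queries and keys are normalized, RPE can make the attention arbitrarily sharp without weakening the approximation bound.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

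\begin{proof}
Put $z_j=q+k_j$. By Equation~\ref{eq:prf},
\begin{equation}\label{eq:Y}
Y_j:=\frac{\phi(q)\phi(k_j)^\top}{\exp(qk_j^\top)}=\frac1m\sum_{i=1}^m\exp\left(w_iz_j^\top-\tfrac12\|z_j\|^2\right).
\end{equation}
The $m$ summands are independent, with mean $1$ and second moment $\exp(\|z_j\|^2)\le\exp(4R^2)$. Hence $\E(Y_j-1)^2\le\exp(4R^2)/m$.

The probability vector $\hat A$ is proportional to $(A_jY_j)_j$, that is, $S\hat A_j=A_jY_j$ with $S=\sum_jA_jY_j$. Therefore
\begin{equation}\label{eq:triangle}
\|A-\hat A\|_1\le\|A-S\hat A\|_1+\|S\hat A-\hat A\|_1=\sum_jA_j|Y_j-1|+|S-1|\le2\sum_jA_j|Y_j-1|,
\end{equation}
since $S-1=\sum_jA_j(Y_j-1)$. By convexity of the square,
\begin{equation}\label{eq:convex}
\E\|A-\hat A\|_1^2\le4\sum_jA_j\,\E(Y_j-1)^2\le\frac{4\exp(4R^2)}{m}.
\end{equation}
Markov's inequality gives $\Pr(\|A-\hat A\|_1\ge\varepsilon)\le4\exp(4R^2)/(m\varepsilon^2)\le\delta$.
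\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Take $q=(R,0)$, $k_1=(\sqrt{R^2-1},1)$ and $k_2=(\sqrt{R^2-1},-1)$, padded with zeros. Then $A=(\frac12,\frac12)$ and
\[
\|A-\hat A\|_1=\frac{|Y_1-Y_2|}{Y_1+Y_2}.
\]
Let $s=(R+\sqrt{R^2-1})^2$, so that $\|z_1\|^2=\|z_2\|^2=s+1$ and $z_1z_2^\top=s-1$. In Equation~\ref{eq:Y}, the product of the $i$-th summands of $Y_j$ and $Y_l$ has expectation $\exp(z_jz_l^\top)$. Thus $Y_1-Y_2$ is an average of $m$ i.i.d.\ centered variables of variance $2e^{s+1}-2e^{s-1}=4e^s\sinh1$.

Since $Y_1+Y_2\to2$ in probability, the central limit theorem and Slutsky's lemma show that $m\|A-\hat A\|_1^2$ converges in distribution to $(e^s\sinh1)\,G^2$, where $G\sim N(0,1)$. By Fatou's lemma for convergence in distribution,
\[
\liminf_{m\to\infty}m\,\E\|A-\hat A\|_1^2\ge e^s\sinh1.
\]
Finally, $\sinh1>1$, and $R\sqrt{R^2-1}\ge R^2-1$ gives $s\ge4R^2-3$.
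\end{proof}

\subsection{Proof of Proposition~\ref{prop:trf}}

\begin{proof}
With $u_j=q-k_j$, the ratio of the estimated kernel value to the true one is now
\[
Y_j=\frac1m\sum_{i=1}^m\exp\left(\tfrac12\|u_j\|^2\right)\cos(w_iu_j^\top).
\]
The summands are independent and at most $\exp(2R^2)$ in absolute value. They have mean $1$, because $\E\cos(w_iu^\top)=\exp(-\|u\|^2/2)$. As in Equation~\ref{eq:convex}, the average $D=\sum_jA_j|Y_j-1|$ satisfies $\E D^2\le\exp(4R^2)/m$. Hence $D<\varepsilon/3$ with probability at least $1-\delta$.

On this event $S=\sum_jA_jY_j\ge1-D>2/3$, so the denominator of $\hat A$ is positive and $S\hat A_j=A_jY_j$. Then
\[
S\|A-\hat A\|_1\le\|SA-A\|_1+\|A-S\hat A\|_1=|S-1|+D\le2D,
\]
which gives $\|A-\hat A\|_1\le3D<\varepsilon$.
\end{proof}

\end{document}
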